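Claude

*Autonomous unpublished manuscript*

UDC 518:517.9

MATHEMATICS

# ON THE EXISTENCE OF CONVERGENT LOCAL SCHEMES FOR PERIODIC PROBLEMS OF OPTIMAL DESIGN

**Abstract.** We consider the optimal periodic mixing of two plane conductors with matrices $A\ne B$. The cost is a continuous function of the volume fraction and the effective matrix. We admit every symmetric, uniformly stable, translation-invariant grid scheme with a fixed finite stencil, whatever its dependence on the nearby values of the design. Such a scheme whose optimal values converge for all costs exists if and only if $\det A\neq\det B$. When the determinants coincide, a perimeter penalty with weight $\varkappa_n\to0$ on the $n\times n$ grid makes a consistent scheme converge for all costs if and only if $n\varkappa_n\to\infty$.

Budak and Berkovich [1] characterized the sequences of extremal problems whose optimal values tend to that of a given problem, and recovered solutions by Tikhonov regularization. This note asks whether a grid scheme can produce such a sequence at all when the control is the leading coefficient of an elliptic equation.

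The difficulty is that a design may oscillate on the scale of the grid. Particular discrete models are known to respond to such designs differently from a continuum [2, 3]. Convergence is known in one dimension [4] and under a fixed regularization (see [5]). We know of no earlier result that excludes all local schemes at once. The last step of our impossibility proof is modelled on the theorems of Nielsen–Ninomiya [6] and Horváth [7] on lattice fermions.

Let $A,B$ be symmetric positive definite $2\times2$ matrices, and put $\Delta=B-A$. A *design* is a measurable function $\chi$ on the unit torus with values $0$ and $1$. Angle brackets denote means. Put $C_\chi=A+\chi\Delta$ and $\theta(\chi)=\langle\chi\rangle$, and define the effective matrix by
$$\xi\cdot K(\chi)\xi=\min_{v\ \mathrm{periodic}}\langle(\xi+\nabla v)\cdot C_\chi(\xi+\nabla v)\rangle .$$
For a continuous function $F$, the original problem is to find
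$$I^*=\inf_\chi I(\chi),\qquad I(\chi)=F(\theta(\chi),K(\chi)).$$
Let $G$ be the closure of the set of pairs $(\theta(\chi),K(\chi))$, and let $G_\theta$ be its section at a given $\theta$.

Let $E_n$ be the set of designs that are constant on the cells of the $n\times n$ grid. We also regard them as $n$-periodic functions on $\mathbb Z^2$. The perimeter of $\{\chi=1\}$ on the unit torus is denoted by $\Omega(\chi)$, so that $\Omega\le2n$ on $E_n$.

For $u:\mathbb Z^2\to\mathbb R^m$ put
$$Du(x)=\big(u_1(x+e_1)-u_1(x),\ u_1(x+e_2)-u_1(x),\ u_2(x),\dots,u_m(x)\big).$$
Here $u_1$ is the potential at a node, and $u_2,\dots,u_m$ are any further unknowns, measured relative to it. Write $\mathbf 1=(1,0,\dots,0)$. Let $U_{n,\xi}$ be the set of $u$ for which $u-(\xi\cdot x)\mathbf 1$ is $n$-periodic.

**Definition 1.** A *local scheme* is a family of energies $\mathcal E_\chi(u)$, $\chi\in E_n$, $u\in U_{n,\xi}$, satisfying the following conditions.

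A.1. There are a finite set $\Lambda\subset\mathbb Z^2$ and a function $q$, independent of $n$, such that
$$\mathcal E_\chi(u)=\big\langle q\big(\chi|_{x+\Lambda};\,Du|_{x+\Lambda}\big)\big\rangle .$$
The function $q$ is a quadratic form in its second argument and is arbitrary in its first.

A.2. There is $c>0$ such that $\mathcal E_\chi(u)\ge c\langle|Du|^2\rangle$ for all $n,\chi,\xi,u$.

Put $\xi\cdot K_n(\chi)\xi=\min_{U_{n,\xi}}\mathcal E_\chi$. The scheme is called *consistent* if in addition:

A.3. $K_1(0)=A$ and $K_1(1)=B$.

Provided they satisfy A.2, this covers symmetric finite elements of any fixed degree on any fixed subdivision of the cells, and difference schemes with any local averaging of the coefficient. It likewise covers multiscale elements with fixed oversampling and filters a fixed number of cells wide. The rule $q$ may be tailored to the pair $A,B$.

**Definition 2.** Put $I_n(\chi)=F(\theta(\chi),K_n(\chi))$ and $I_n^*=\min_{E_n}I_n$. The scheme is *convergent* if $I_n^*\to I^*$ for every continuous $F$. In the language of [1], it then approximates each of these problems with respect to the functional.

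**Theorem 1.** *Let $A\ne B$. A convergent local scheme exists if and only if $\det A\ne\det B$.*

This will follow from Theorems 2–4. We begin with properties common to all schemes. The minimizer of $\mathcal E_\chi$ is unique up to a multiple of $\mathbf 1$. Hence $K_{kN}(\chi)=K_N(\chi)$ for an $N$-periodic $\chi$, and for a constant design the minimizer has constant $Du$. All the matrices $K_n(\chi)$ lie in a compact set of positive definite matrices.

**Lemma 1.** *Let the scheme be consistent.*

*a) Let $\chi$ be $N$-periodic, and let $\chi^{(n)}\in E_n$ agree with it on $\{0,\dots,n-1\}^2$. Then $K_n(\chi^{(n)})\to K_N(\chi)$.*

*b) If $\chi_n\in E_n$ and $\Omega(\chi_n)=o(n)$, then $K_n(\chi_n)-K(\chi_n)\to0$.*

**Proof.** Write the bilinear form of the energy as $\langle\sigma[u]\cdot D\varphi\rangle$, where the flux $\sigma[u](x)$ depends only on $\chi$ and $Du$ near $x$. Call a periodic field $\sigma$ *balanced* if $\langle\sigma\cdot D\varphi\rangle=0$ for all periodic $\varphi$. For $u\in U_{n,\xi}$ and balanced $\sigma$,
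$$|(K_n\xi,0)-\langle\sigma\rangle|\le \mathrm{const}\,\langle|\sigma[u]-\sigma|^2\rangle^{1/2}.\tag{1}$$
To see this, pair $\sigma[u]-\sigma$ with $D\varphi$, where $\varphi$ is the minimizer in $U_{n,\eta}$, and use A.2.

a) The flux of the $N$-periodic minimizer is balanced. It therefore equals $(K_N\xi,0)$ plus the backward-difference curl of a periodic stream function. Restrict this function and the periodic part of the minimizer to $\{0,\dots,n-1\}^2$, and extend both $n$-periodically. The resulting fields $\sigma[u]$ and $\sigma$ differ at $O(n)$ nodes, by bounded amounts. Now apply (1).

b) Rescale so that the cells are unit squares. Let $U$ be the exact solution with mean gradient $\xi$, and put $E=\nabla U$, $J=C_{\chi_n}E$. By Meyers' estimate [8], $\langle|E|^p\rangle$ is bounded for some $p>2$.

For fixed $M$, the points within distance $M$ of the interface occupy a vanishing fraction of the torus, so they contribute $o(1)$ to $\langle|E|^2\rangle$. By interior estimates, the other points contribute $O(M^{-2})$ to $\langle|\nabla E|^2\rangle$. Hence bounded translations change $E$ and $J$ by $o(1)$ in mean square.

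Let $u_1(x)$ and $\bar E(x)$ be the cell means of $U$ and $E$. Take $u_2(x),\dots,u_m(x)$ from the minimizer for the constant design $\chi_n(x)$ with mean gradient $\bar E(x)$. By A.3 and the preceding paragraph, $\sigma[u]=(C_{\chi_n}\bar E,0)+o(1)$ in mean square.

If $\tilde\varphi$ is the bilinear interpolant of $\varphi_1$, then $\langle J\cdot\nabla\tilde\varphi\rangle=\langle\sigma\cdot D\varphi\rangle$, where the first two components of $\sigma$ are local averages of those of $J$ and the rest vanish. This $\sigma$ is balanced, has mean $(K(\chi_n)\xi,0)$, and also equals $(C_{\chi_n}\bar E,0)+o(1)$. Apply (1). ∎

**Lemma 2.** *A local scheme is convergent if and only if $K_n(\chi)\in G_{\theta(\chi)}$ for all $n$ and all $\chi\in E_n$. Such a scheme is consistent.*

**Proof.** For necessity take $F=-\operatorname{dist}(\cdot,G)$ and repeat a given design periodically. The inclusion implies consistency, because $G_0=\{A\}$ and $G_1=\{B\}$. It also gives $I_n^*\ge I^*$.

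Finite unions of rectangles are dense among the designs in $L^1$, and $I$ is continuous in $L^1$. Each such union has grid approximations of bounded perimeter. So Lemma 1b gives $\limsup I_n^*\le I^*$. ∎

We turn to the impossibility result. If $\det A=\det B$, the Keller–Dykhne identity (see [9]) states that $\det K(\chi)=\det A$ for every design.

**Theorem 2.** *Let $A\neq B$ and $\det A=\det B$. For every consistent local scheme there are $N$ and $\chi\in E_N$ such that $\det K_N(\chi)\ne\det A$. Consequently there is a matrix $W>0$ such that $\limsup I_n^*<I^*$ for one of the costs $F=\operatorname{tr}(WK)$, $F=\operatorname{tr}(WK^{-1})$.*

The proof studies the interaction of distant inclusions of $B$ in the medium $A$. Let $L$ be the difference operator of the energy for $\chi\equiv0$. Its symbol $L(k)$ is a matrix of Laurent polynomials in $e^{ik_1},e^{ik_2}$. It is Hermitian for real $k$, and $L(-k)=L(k)^T$. By A.2,
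$$L(k)\ge c'\operatorname{diag}(|k|^2,1,\dots,1),\qquad k\in[-\pi,\pi]^2.\tag{2}$$

Let $L'$ be $L$ without its first row and column, and put $\lambda=\det L/\det L'$. Let $r(k)$ be the vector with first entry $1$ for which $Lr=\lambda\mathbf 1$. Then
$$L(k)^{-1}=\frac{r(k)r(-k)^T}{\lambda(k)}+\operatorname{diag}(0,L'(k)^{-1}).\tag{3}$$
The Schur complement $\lambda$ arises by minimizing over $u_2,\dots,u_m$. So if $\ell_\xi$ is the minimizer for $\chi\equiv0$ with first component $\xi\cdot x$, then
$$r(k)e^{ik\cdot x}=\mathbf 1+i\ell_k(x)+O(|k|^2),\qquad\lambda(k)=k\cdot Ak+O(|k|^3).$$

Since $\lambda$ is even, near $0$ we have $\lambda(k)=k\cdot H(k)k$ with $H$ symmetric, analytic and even, and $H(0)=A$. Put $y=H(k)^{1/2}k$ and $\zeta_\pm=y_1\pm iy_2$. These are odd holomorphic coordinates near $0\in\mathbb C^2$, and
$$\lambda=\zeta_+\zeta_- .$$

A *charge* is a finitely supported function $s:\mathbb Z^2\to\mathbb R^m$ with $(s,\mathbf 1)=0$, where $(s,u)=\sum_xs(x)\cdot u(x)$. Put $\tilde s(k)=\sum_x s(x)e^{ik\cdot x}$ and $\hat s=\tilde s^{\,T}r$. Define the *moments* $s_j$, $j\in\mathbb Z\setminus\{0\}$, by the expansion
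$$\hat s=\sum_{j\ge1}\big(s_j\zeta_+^j+s_{-j}\zeta_-^j\big)+\lambda\cdot(\text{analytic function}).$$
The moments $s_{\pm1}$ do not change when $s$ is translated. The Green operator $\mathcal G=L^{-1}$ is defined on charges by
$$g_w(s,t)=(s(\cdot-w),\mathcal Gt)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{ik\cdot w}\,\tilde s(k)^TL(k)^{-1}\tilde t(-k)\,dk .$$
The integrand is bounded, by (3).

**Lemma 3.** *There are functions $\Gamma_j$, $|j|\ge2$, such that for all charges $s,t$ and every integer $p\ge2$,*
$$g_w(s,t)=\sum_{jl>0,\ |j+l|\le p}(-1)^ls_jt_l\,\Gamma_{j+l}(w)+O(|w|^{-p-1}),\qquad|w|\to\infty.$$
*Moreover, there are constants $c_{\pm j}\ne0$ and a real-linear isomorphism $z:\mathbb R^2\to\mathbb C$ such that, for $j\ge2$,*
$$\Gamma_j(w)=c_jz(w)^{-j}+O(|w|^{-j-1}),\qquad\Gamma_{-j}(w)=c_{-j}\overline{z(w)}^{\,-j}+O(|w|^{-j-1}).$$

**Proof.** Smooth periodic parts of the integrand contribute less than any power of $|w|^{-1}$. By (3) it remains to treat $\rho(k)\hat s(k)\hat t(-k)/\lambda(k)$, where $\rho$ is a cutoff equal to $1$ near $0$. Every product $\zeta_+^j\zeta_-^l$ with $j,l\ge1$ is divisible by $\lambda$. Thus only moments of the same sign interact.

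Let $\Gamma_{\pm j}$ be the inverse Fourier transform of $\rho\,\zeta_\pm^j/\lambda$. A compactly supported function with derivatives $O(|k|^{a-|\nu|})$ of every order $\nu$, where $a\ge0$, has transform $O(|w|^{-a-2})$, by dyadic decomposition. This gives the first remainder. It also allows us to replace $\zeta_\pm$ by their linear parts in $\Gamma_{\pm j}$, with the stated error. Finally, away from the origin the transform of $(y_1\pm iy_2)^j/|y|^2$ is a nonzero multiple of $(\partial_1\pm i\partial_2)^j\log|\cdot|$. ∎

An *inclusion* is a function $\chi:\mathbb Z^2\to\{0,1\}$ of finite support. For large $n$ we regard it as an element of $E_n$. It changes the total energy by a quadratic form $(Vu,u)$, where $V$ takes values in the space of charges supported in some fixed square.

**Lemma 4.** *The operator $1+V\mathcal G$ is invertible on that space. Put $T=(1+V\mathcal G)^{-1}V$. Then $\Pi=\lim n^2(K_n(\chi)-A)$ exists, and $\xi\cdot\Pi\xi=(T\ell_\xi,\ell_\xi)$.*

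**Proof.** Let $\mathcal G_n$ be the $n$-periodic Green operator. On our finite-dimensional space, $\mathcal G_n\to\mathcal G$ by convergence of Riemann sums, and $\mathcal G$ is positive definite. Condition A.2 applied to $\mathcal G_ns$ gives
$$((1+V\mathcal G_n)s,\mathcal G_ns)\ge c''(s,\mathcal G_ns).$$
This proves invertibility, both for finite $n$ and in the limit.

Next, $n^2\xi\cdot(K_n-A)\xi$ is the minimum of $(Lv,v)+(V(\ell_\xi+v),\ell_\xi+v)$ over periodic $v$. The minimizer is $v=-\mathcal G_ns$, where $s=(1+V\mathcal G_n)^{-1}V\ell_\xi$, and the minimum is $(s,\ell_\xi)$. ∎

Write the symmetric operator $T$ as a finite sum $Tu=\sum_\nu s^\nu\,(t^\nu,u)$ with charges $s^\nu,t^\nu$, and put $T_{j,l}=\sum_\nu s^\nu_jt^\nu_l=T_{l,j}$. Call $T_{j,l}$ *mixed* if $jl<0$. With $\zeta^0_\pm$ the linear parts of $\zeta_\pm$,
$$-k\cdot\Pi k=T_{1,1}\,\zeta_+^0(k)^2+2T_{1,-1}\,k\cdot Ak+T_{-1,-1}\,\zeta_-^0(k)^2.\tag{4}$$

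**Proof of Theorem 2.** Suppose that $\det K_n(\chi)=\det A$ for all $n$ and $\chi$.

1\. By Lemma 4, every inclusion has $\operatorname{tr}(A^{-1}\Pi)=0$. By (4) this means
$$T_{1,-1}=0\quad\text{for every inclusion.}\tag{5}$$
Since $A\ne B$ have equal determinants, there is $\xi$ with $\xi\cdot\Delta\xi<0$. For a square inclusion of side $M$, use as a trial function the minimizer for $\chi\equiv1$ inside it and $\ell_\xi$ outside. This gives $\xi\cdot\Pi\xi\le M^2\xi\cdot\Delta\xi+O(M)$. Fix a square with $\Pi\ne0$. From now on $T$ refers to this square. By (4) and (5), $T_{1,1}=\overline{T_{-1,-1}}\ne0$.

2\. We show that *all* mixed moments of $T$ vanish. Otherwise let $\mu$ be the least value of $|j|+|l|$ among the nonzero ones. By (5), $\mu\ge3$.

Place three copies of the square at $Rp_1,Rp_2,Rp_3$, where the $p_a\in\mathbb Z^2$ are distinct and the integer $R$ is large. The charges induced on the copies by a field $\ell$ satisfy
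$$s^{(a)}=T^{(a)}\Big(\ell-\sum_{b\ne a}\mathcal Gs^{(b)}\Big).$$
Interactions between different copies are $O(R^{-2})$. So the operator of the combined inclusion is the convergent series
$$\sum(-1)^hT^{(a_0)}\mathcal G\,T^{(a_1)}\cdots\mathcal G\,T^{(a_h)},$$
taken over all paths $a_0,\dots,a_h$ with $a_i\ne a_{i+1}$. Apply (5) to every nonempty subset of the three copies. By inclusion and exclusion, the $(1,-1)$ moments of the paths that visit all three copies add up to zero.

The paths with $h>\mu$ contribute $O(R^{-2\mu-2})$ in total. By Lemma 3, each remaining path contributes, up to $O(R^{-\mu-3})$, a finite sum of terms
$$\pm\,T_{1,j_1}\Gamma_{j_1+l_1}T_{l_1,j_2}\cdots\Gamma_{j_h+l_h}T_{l_h,-1},\qquad j_il_i>0.$$
Such a term is $O(R^{-\omega})$, where $\omega=\sum_i(|j_i|+|l_i|)$. Its chain of indices begins with a positive one and ends with a negative one, so some factor $T$ is mixed. For a nonzero term this forces $\omega\ge2h+\mu-2$.

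Hence only the six paths $a,b,c$ with $h=2$ contribute at the order $R^{-\mu-2}$, and nothing contributes at a lower order. Put $z_a=z(p_a)$. There are four cases.

- If $j_1,j_2>0$, the leading coefficient is a rational function of the $z_a$ alone.
- If $j_1,j_2<0$, it is a rational function of the $\bar z_a$ alone.
- If $j_1<0<j_2$, all three factors $T$ are mixed, and $\omega\ge3\mu-2>\mu+2$.
- If $j_1>0>j_2$, the middle factor is mixed, and $\omega=\mu+2$ forces $j_1=1$, $l_2=-1$.

For each $j,l\ge1$ with $j+l=\mu$, the last case contributes
$$\pm\,c_{j+1}c_{-l-1}\,|T_{1,1}|^2\,T_{j,-l}\sum_{(a,b,c)}(z_a-z_b)^{-j-1}(\bar z_b-\bar z_c)^{-l-1}.\tag{6}$$
The sum of all contributions vanishes for all triples of distinct lattice points. It therefore vanishes identically when the $z_a$ and $\bar z_a$ are treated as independent variables. Comparing degrees of homogeneity in these two groups, we see that each expression (6) vanishes separately.

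The three functions $(z_a-z_b)^{-j-1}$, $a<b$, are linearly independent, and likewise for $\bar z$. The six paths give six different ordered pairs of sides of the triangle. So the sum in (6) is not identically zero, and $T_{j,-l}=0$. This contradicts the choice of $\mu$.

3\. Near $0$ the complex curve $\det L=0$ consists of two branches, $\gamma_+=\{\zeta_-=0\}$ and $\gamma_-=\{\zeta_+=0\}$. By step 2, the function $\sum_\nu\hat s^\nu(k')\hat t^\nu(k)$ vanishes for $(k',k)\in\gamma_+\times\gamma_-$. It does not vanish identically on $\gamma_+\times\gamma_+$, because $T_{1,1}\ne0$. Fix a suitable $k'\in\gamma_+$ and multiply by $\det L'(k)$. We obtain a Laurent polynomial $f$ in $e^{ik_1},e^{ik_2}$ that vanishes identically on $\gamma_-$ but not on $\gamma_+$.

Some irreducible factor $f_0$ of the Laurent polynomial $\det L$ vanishes on $\gamma_-$. It has infinitely many zeros in common with $f$, so it divides $f$. Hence $f_0$ does not vanish identically on $\gamma_+$. Near $0$ it divides $\zeta_+\zeta_-\det L'$, and therefore it equals $\zeta_+$ times a nonvanishing function.

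On the real torus, $f_0$ thus has winding number $\pm1$ along a small circle about $0$. By (2), $f_0$ has no other real zero. The same circle bounds the rest of the torus, so its winding number is $0$. This contradiction proves the first assertion.

Let $K_0=K_N(\chi)$ have $\det K_0\neq\det A$. If $\det K_0<\det A$, take $F=\operatorname{tr}(K_0^{-1}K)$. The Keller–Dykhne identity gives $I^*\ge2(\det A/\det K_0)^{1/2}>2$, while Lemma 1a gives $\limsup I_n^*\le2$. If $\det K_0>\det A$, argue in the same way with $F=\operatorname{tr}(K_0K^{-1})$. ∎

We now construct convergent schemes. For ordered conductors the forward-difference scheme suffices; it is used for computing effective properties in [10]. Write $\bar C=(1-\theta)A+\theta B$.

**Theorem 3.** *If $A\le B$, the scheme with $m=1$ and $\mathcal E_\chi(u)=\langle Du\cdot C_\chi Du\rangle$ is convergent. With the same definitions, this holds in every dimension.*

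**Proof.** Lemmas 1b and 2 do not depend on the dimension. Replacing $B$ by $(1+\varepsilon)B$ changes $K$ and $K_n$ by $O(\varepsilon)$, uniformly in $\chi$. So we may assume $\Delta>0$, and also $0<\theta<1$. By Grabovsky's theorem [11], $G_\theta$ consists of the matrices with $A<K\le\bar C$ and
$$\operatorname{tr}A\big[\theta(K-A)^{-1}-\Delta^{-1}\big]\le1-\theta,\qquad\operatorname{tr}B\big[\Delta^{-1}-(1-\theta)(B-K)^{-1}\big]\ge\theta.\tag{7}$$

Clearly $K_n\le\bar C$. For the rest we use the Hashin–Shtrikman argument. Let $\delta(k)$ be the vector with entries $e^{ik_j}-1$. For a constant matrix $C>0$, the discrete Fourier transform gives
$$\min_v\langle Dv\cdot CDv+2\chi\,\eta\cdot Dv\rangle=-\theta(1-\theta)\,\eta\cdot M_C\eta,\qquad M_C=\sum_{k\ne0}\frac{|\hat\chi(k)|^2}{\theta(1-\theta)}\,\frac{\operatorname{Re}\delta\delta^*}{\delta^*C\delta}.$$
Here $M_C\ge0$, and $\operatorname{tr}CM_C=1$ by Parseval's identity.

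Apply the inequality $E\cdot\Delta E\ge2\eta\cdot E-\eta\cdot\Delta^{-1}\eta$ in the two representations $C_\chi=A+\chi\Delta=B-(1-\chi)\Delta$. Optimizing over $\eta$ gives
$$A+\theta\big(\Delta^{-1}+(1-\theta)M_A\big)^{-1}\le K_n\le B-(1-\theta)\big(\Delta^{-1}-\theta M_B\big)^{-1}.$$
The last inverse is positive because $M_B\le B^{-1}<\Delta^{-1}$. These inequalities imply $K_n>A$ and (7). Apply Lemma 2. ∎

We return to the plane.

**Theorem 4.** *Let $\Delta$ be invertible and $\det A\ne\det B$. There is $p_0=p_0(A,B)$ such that, for every fixed $p\ge p_0$, the Ritz scheme with continuous functions of degree at most $p$ in each variable on each cell is convergent.*

Exchanging the phases if necessary, assume $\alpha=\sqrt{\det A}<\beta=\sqrt{\det B}$. For $0<\theta<1$ put $\tilde C=\theta A+(1-\theta)B$. Following [9], parametrize matrices by
$$K[Y]=\bar C-\theta(1-\theta)\Delta(Y+\tilde C)^{-1}\Delta .$$
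The next lemma is part of the known description of $G_\theta$ ([11, 12]; see also [13], §6). We include a proof.

**Lemma 5.** *If $Y>0$ and $\alpha^2\le\det Y\le\beta^2$, then $K[Y]\in G_\theta$.*

**Proof.** We have $\theta(K[Y]-A)^{-1}=\Delta^{-1}+(1-\theta)M$ with $M=(Y+A)^{-1}$. If $\det Y=\alpha^2$, then $\operatorname{tr}AM=1$, and this is Tartar's formula for a sequential laminate [9]. The case $\det Y=\beta^2$ is symmetric.

Let $\mathcal K$ be the closure of the set of matrices in the statement. It is a compact set of positive definite matrices. Its boundary lies in the closure of the two families just considered. Indeed, if $Y$ escapes to infinity, one eigenvalue tends to $\infty$ and the other to $0$, and rescaling $Y$ to determinant $\alpha^2$ does not change the limit of $K[Y]$.

Lamination in the direction $e_1$ preserves $G_\theta$. It is linear interpolation in the coordinates $(1/K_{11},\,K_{12}/K_{11},\,\det K/K_{11})$. So $G_\theta$ is convex in these coordinates. Since it contains the boundary of $\mathcal K$, it contains $\mathcal K$. ∎

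**Lemma 6.** *There are numbers $\varepsilon_p\to0$, depending only on $A$ and $B$, with the following property. Let $\chi\in E_n$ be nonconstant, let $U$ be the exact solution with mean gradient $\xi$, and let $b$ be the mean of $\nabla U$ over the phase $A$. Then the Ritz scheme of degree $p\ge3$ satisfies*
$$0\le\xi\cdot(K_n-K)\xi\le\varepsilon_p\big\langle(1-\chi)(\nabla U-b)\cdot A(\nabla U-b)\big\rangle.$$

**Proof.** Rescale so that the cells $\square$ are unit squares, and put $v_A=\int(1-\chi)|\nabla U-b|^2$. The constants in $\lesssim$ depend only on $A$ and $B$. The distribution $\partial_1\partial_2\chi$ is a sum of point masses of size at most $2$ at certain nodes. Call these nodes *corners*, and let $\nu$ be their number.

For a node $x$, let $\omega_x$ be the square formed by the four adjacent cells. Let $S_x\subset H^1(\omega_x)$ be the space of local solutions of $\operatorname{div}C_\chi\nabla v=0$. Let $S_x^0$ consist of those solutions that lie on each cell in $\mathcal P_2$, the polynomials of degree at most $2$. Only sixteen pairs of such spaces occur. Put $d_x=\operatorname{dist}_{H^1(\omega_x)}(U,S_x^0)$.

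1\. We claim that
$$\sum_xd_x^2\lesssim v_A+|b|^2\nu.\tag{8}$$
Write $U=\xi\cdot x+\eta_1w_1+\eta_2w_2+w$, where $\eta=\Delta b$ and the periodic functions $w_i$ solve $\operatorname{div}B\nabla w_i=-\partial_i\chi$. Then $\operatorname{div}B\nabla w=\operatorname{div}[(1-\chi)\Delta(\nabla U-b)]$, so $\|\nabla w\|^2\lesssim v_A$.

The distribution $\nabla^2\partial_2w_1$ is obtained from $\partial_1\partial_2\chi$ by a bounded Fourier multiplier. By the Sobolev embedding on the cells, its squared $H^{-2}$ norm is $\lesssim\nu$. Inside a cell, the equation expresses $\partial_1^3w_1$ through $\nabla^2\partial_2w_1$. The same reasoning applies to $w_2$. Hence $\sum_\square\|\nabla^3w_i\|^2_{H^{-2}(\square)}\lesssim\nu$.

Nečas' inequality [14] gives $\operatorname{dist}_{H^1(\square)}(v,\mathcal P_2)\lesssim\|\nabla^3v\|_{H^{-2}(\square)}$. Thus $\sum_\square\operatorname{dist}^2_{H^1(\square)}(U,\mathcal P_2)\lesssim v_A+|b|^2\nu$. Finally, for a closed subspace $S$ and a finite-dimensional subspace $\mathcal P$ of a Hilbert space, $\operatorname{dist}(v,S\cap\mathcal P)\le\mathrm{const}\cdot\operatorname{dist}(v,\mathcal P)$ for $v\in S$. Applied in $\bigoplus_{\square\subset\omega_x}H^1(\square)$, this proves (8).

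2\. An element of $S_x$ that is affine on one cell is affine on each cell, by uniqueness for the Cauchy problem. If it is constant on one cell, it is constant. We show that at a corner every cellwise affine solution is constant.

The transmission conditions imply that the alternating sums of its gradient $E$ and of $C_\chi E$ over the four cells vanish. Since $\Delta$ is invertible, so do the alternating sums of $\chi E$ and $(1-\chi)E$. If one phase occupies a single cell, then $E=0$ there. Otherwise the phases alternate, and the solution is $a_1|x_1|+a_2|x_2|$ up to a constant, in coordinates centred at the node. Continuity of the flux then gives $E^{\rm I}\cdot C^{\rm I}E^{\rm I}=-E^{\rm IV}\cdot C^{\rm IV}E^{\rm IV}$ for the first and fourth quadrants. So again $E=0$.

Let $\square$ be a cell of the phase $A$ at a corner $x$. For every $\delta>0$ there is $C_\delta$ such that
$$|b|^2\le\delta d_x^2+C_\delta\int_\square|\nabla U-b|^2\tag{9}$$
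for all $U\in S_x$ and $b\in\mathbb R^2$. If not, there are $U_i\in S_x$ at bounded distance from $S_x^0$, with mean zero on $\square$, and unit vectors $b_i$ such that $\nabla U_i-b_i\to0$ in $L^2(\square)$. Restriction to $\square$ is injective on the finite-dimensional space $S_x^0$, so the $U_i$ are bounded in $H^1(\omega_x)$. A weak limit is affine and nonconstant on $\square$, which is impossible.

Sum (9) over the corners and take $\delta$ small. With (8), this gives $\sum_x d_x^2\lesssim v_A$.

3\. We use compactness of local solution spaces, as in [15]. Let $\psi_x$ be the bilinear hat function at $x$. For $v\in S_x$,
$$\int\nabla(\psi_xv)\cdot C_\chi\nabla(\psi_xv)=\int v^2\,\nabla\psi_x\cdot C_\chi\nabla\psi_x .$$
Hence $v\mapsto\psi_xv$ is a compact map from $S_x$ to $H^1_0(\omega_x)$.

Let $\pi_x\in S_x^0$ be nearest to $U$. By compactness there are finite element functions $\varphi_x\in H^1_0(\omega_x)$ of degree $p$ such that
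$$\|\psi_x(U-\pi_x)-\varphi_x\|_{H^1}\le\varepsilon_p'd_x,\qquad\varepsilon'_p\to0.$$
Choose them periodically in $x$. Then $\sum_x(\psi_x\pi_x+\varphi_x)$ is an admissible trial function. Its squared energy distance from $U=\sum_x\psi_xU$ is $\lesssim(\varepsilon'_p)^2v_A$. The least such squared distance equals $n^2\xi\cdot(K_n-K)\xi$. ∎

**Proof of Theorem 4.** The scheme is local and consistent. Let $\chi\in E_n$ be nonconstant, and put $\tau=\theta(1-\theta)$ and $\gamma=1-\alpha/\beta$. Define $Z$ and $Z_n$ by
$$K=\bar C-\tau\Delta Z\Delta,\qquad K_n=\bar C-\tau\Delta Z_n\Delta .$$
We follow the translation method (see [9]), retaining its remainder.

Decompose the exact field and flux as
$$E=\xi+(\chi-\theta)e+E',\qquad J=K\xi+(\chi-\theta)j+J',$$
where $E'$ and $J'=C_\chi E'$ have mean zero in each phase. With $X=\Delta\xi$, the phase means give $e=-ZX$ and $j=(1-\tilde CZ)X$. Since $\langle E\cdot J\rangle=\xi\cdot K\xi$,
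$$\langle E'\cdot C_\chi E'\rangle=\tau X\cdot RX,\qquad R=Z-Z\tilde CZ.$$
Define $P$ by $\langle(1-\chi)E'\cdot AE'\rangle=\tau X\cdot PX$. Then $0\le P\le R$, so the eigenvalues of $\tilde CZ$ lie in $[0,1]$. Lemma 6 says that
$$Z-\varepsilon_pP\le Z_n\le Z.\tag{10}$$

Now take two loads at once, so that $X,E,J$ are $2\times2$ matrices. The determinant commutes with averaging both for $E$ and for $J$. Hence $\langle\det E'\rangle=-\tau\det e$ and $\langle\det J'\rangle=-\tau\det j$. Pointwise,
$$\operatorname{tr}(E'^TC_\chi E')\ge2\sqrt{\det C_\chi}\,|\det E'|=\frac{2|\det J'|}{\sqrt{\det C_\chi}}.$$
Average this, first as it stands and then with the weight $1-\gamma$ in the phase $A$. Taking the infimum over $\det X=1$, we obtain
$$\det R\ge\alpha^2(\det Z)^2,\qquad\det(R-\gamma P)\ge\beta^{-2}\big(\det(1-\tilde CZ)\big)^2.\tag{11}$$

If $\det R=0$, then by (11) the eigenvalues of $\tilde CZ$ are $0$ and $1$. So $R=P=0$, and $K_n=K\in G_\theta$.

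Otherwise $Y=Z^{-1}-\tilde C>0$ and $R=ZYZ$. Write $P=ZP'Z$, so that $0\le P'\le Y$. Then (11) becomes
$$\det Y\ge\alpha^2,\qquad\det(Y-\gamma P')\ge(\det Y)^2/\beta^2 .$$
Since $\det(Y+\gamma P')\det(Y-\gamma P')\le(\det Y)^2$, it follows that $\det(Y+\gamma P')\le\beta^2$.

Choose $p_0$ so that $\varepsilon_p\le\gamma/2$ for $p\ge p_0$. As $P'\le Z^{-1}$, (10) gives $Z^{-1}\le Z_n^{-1}\le Z^{-1}+2\varepsilon_pP'$. Thus $Y_n=Z_n^{-1}-\tilde C$ lies between $Y$ and $Y+\gamma P'$, and $\alpha^2\le\det Y_n\le\beta^2$. By Lemma 5, $K_n=K[Y_n]\in G_\theta$. Apply Lemma 2. ∎

**Proof of Theorem 1.** Necessity follows from Lemma 2 and Theorem 2. Suppose $\det A\ne\det B$. If $\Delta$ is invertible, use Theorem 4. Otherwise $\Delta$ is semidefinite, and Theorem 3 applies, after exchanging the phases if necessary. ∎

It remains to determine how much regularization a nonconvergent scheme requires. As in [1], we add a stabilizing functional with a vanishing weight.

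**Theorem 5.** *Let a local scheme be consistent but not convergent, and let $\varkappa_n\geq0$, $\varkappa_n\to0$. Then*
$$\min_{E_n}(I_n+\varkappa_n\Omega)\to I^*$$
*for every continuous $F$ if and only if $n\varkappa_n\to\infty$. In that case the regularized minimizers $\chi_n$ satisfy $I(\chi_n)\to I^*$.*

**Proof.** The designs of bounded perimeter used in Lemma 2 show that the upper limit of the minima is at most $I^*$. The numbers $\varkappa_n\Omega(\chi_n)$ are bounded. So if $n\varkappa_n\to\infty$, then $\Omega(\chi_n)=o(n)$. Lemma 1b gives $I_n(\chi_n)=I(\chi_n)+o(1)\ge I^*+o(1)$, and both convergence statements follow.

Conversely, let $n\varkappa_n\le M$ along a subsequence. By Lemma 2, some pair $(\theta(\chi),K_N(\chi))$ lies at a distance $\delta>0$ from $G$. Take $F=-(2M+1)\delta^{-1}\operatorname{dist}(\cdot,G)$, for which $I^*=0$. Along the subsequence, the designs $\chi^{(n)}$ of Lemma 1a have regularized cost at most $-1+o(1)$. ∎

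**Remark 1.** Theorem 2 extends to any set of two or more admissible materials with a common determinant. One restricts the scheme to two of them, and the Keller–Dykhne identity still bounds $I^*$. In particular, no consistent local scheme converges for all periodic problems of optimally orienting one anisotropic plane conductor.

**Remark 2.** The degree $p_0$ is obtained by compactness and is not explicit. It must tend to infinity as $(A,B)$ approaches a pair of distinct matrices with equal determinants. Otherwise the inclusion of Lemma 2 would pass to the limit for some fixed degree, contrary to Theorem 2.

**Remark 3.** The results concern the periodic problem. Theorem 2 says nothing about nonsymmetric schemes, schemes that violate A.2, or stencils that grow with $n$. Unordered conductors in three or more dimensions are not treated here.

CITED LITERATURE

[1] B. M. Budak, E. M. Berkovich, On the approximation of extremal problems, DAN (1970).

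[2] A. Díaz, O. Sigmund, Structural Optimization, **10**, 40 (1995).

[3] A. Braides, G. A. Francfort, Proc. R. Soc. Lond. A, **460**, 1755 (2004).

[4] J. Casado-Díaz, C. Castro, M. Luna-Laynez, E. Zuazua, Multiscale Model. Simul., **9**, 1181 (2011).

[5] I. P. A. Papadopoulos, arXiv:2211.04249.

[6] H. B. Nielsen, M. Ninomiya, Nucl. Phys. B, **185**, 20 (1981).

[7] I. Horváth, Phys. Rev. Lett., **81**, 4063 (1998).

[8] N. G. Meyers, Ann. Scuola Norm. Sup. Pisa, **17**, 189 (1963).

[9] G. W. Milton, *The Theory of Composites*, Cambridge (2002).

[10] F. Willot, B. Abdallah, Y.-P. Pellegrini, Int. J. Numer. Meth. Eng., **98**, 518 (2014).

[11] Y. Grabovsky, Proc. Roy. Soc. Edinburgh A, **123**, 423 (1993).

[12] V. Nesi, Proc. Roy. Soc. Edinburgh A, **123**, 633 (1993).

[13] *Four rectangles that no laminate reproduces*, arXiv:2612.32605.

[14] J. Nečas, *Équations aux dérivées partielles*, Presses de l'Université de Montréal (1966).

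[15] I. Babuška, R. Lipton, Multiscale Model. Simul., **9**, 373 (2011).
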